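# SOLVING A LINEARLY STRUCTURED POSITIVE DEFINITE SYSTEM TO HIGH ACCURACY TAKES AS MANY QUERIES AS RECOVERING ITS MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric positive definite system $Ax=b$ whose $n\times n$ matrix is accessible only through linear queries, such as matrix-vector products. The matrix is known to lie in a given $N$-dimensional affine space that contains the identity. The sharp error bounds available for the conjugate gradient method and LSQR leave open what such structural information is worth. For every such space and every set of admissible queries, we determine the cost of reaching a relative residual of order $n^{-3/2}N^{-1}$, with constant probability, on all members of condition number at most $4nN$. Even for adaptive randomized methods, it is exactly the number of queries needed to recover $A$. For almost every system, moreover, the queries and positive definiteness imply no finite error bound until $A$ has been recovered. We also show that at condition number 3, $k$ queries that are too few for recovery leave a worst-case error of at least $(2n)^{-O(k+1)}$. An analogous bound holds for regularized least squares over any linear space of rectangular matrices. We assume exact arithmetic and count only queries.

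**Key words.** conjugate gradient method, LSQR, structured matrix, matrix recovery, query complexity, error bounds

**AMS subject classifications.** 15A06, 65F10, 65F20, 65Y20, 68Q17

## 1. Introduction.

We study methods for the problem

$$Ax=b, \tag{SPD}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and for the regularized least-squares problem

$$\min_x\ \|Ax-b\|^2+\|x\|^2, \tag{RLS}$$

where $A\in\mathbb R^{m\times n}$. In both cases $A$ is a black box and the solution is denoted by $x_*$. The standard methods are conjugate gradients (CG) [13] and LSQR [18].

Given a lower bound on the smallest singular value, Hallman [12] located $x_*$ in an ellipsoid after $k$ steps of either method. He proved the resulting error bounds sharp by constructing matrices that the iteration cannot distinguish from $A$. He concluded that better guaranteed bounds would require further information about the problem.

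Such information is often linear. We may know the sparsity pattern of $A$, its diagonal, a symmetry, or an expansion $A=A_0+\sum_j\theta_jA_j$ with unknown coefficients. The matrices constructed in [12] need not respect any of these constraints. One way to use the constraints is to probe $A$ until it is determined and then solve directly [7, 19]. The cost of recovering or approximating matrices from general linear families has been studied in [11, 2]. But $x_*$ has only $n$ entries, while $A$ may have many more parameters. One might therefore hope to solve the system well before the matrix is known.

Existing lower bounds do not settle this question. For unstructured matrices, Nemirovsky [17] treated deterministic methods. Braverman et al. [4] showed that randomized methods need $\Omega(n)$ products at polynomial condition number and accuracy. Building on [6], the papers [8, 20] obtained the optimal dependence on condition number and accuracy. Kacham and Woodruff [15] bounded the number of rounds of general linear measurements needed for low-rank recovery. These arguments rely on the freedom to rotate the hard instance. They apply to a structure that contains a large unconstrained block, but a linear structure may contain no such block.

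### 1.1. Summary of main results.

Let $A$ range over $I+\mathcal L$, where $\mathcal L$ is any $N$-dimensional space of symmetric matrices, and fix any set of admissible linear queries. Let $q_*$ be the number of queries needed to recover $A$.

Our main result (Theorem 3.1 and Corollary 3.2) is that solving and recovering have the same cost. Suppose that a randomized method attains relative residual

$$\frac{\delta^2}{200\,n^{3/2}N}$$

with probability at least $\delta$ whenever the eigenvalues of $A$ lie in $[1/(2N),2n]$. Then it makes at least $q_*$ queries. With $q_*$ queries the system can be solved exactly.

We prove three further results.

- Linear information cannot replace a lower bound on the spectrum. For almost every system, the solutions of the SPD systems consistent with the queries form an unbounded set until $A$ is determined (Theorem 3.3).
- Low accuracy saves little. Suppose that the queries are products. Relative 2-norm error $1/4$, at condition number $O(N)$ and with a sufficiently high constant probability, requires $\Omega(q_*/\log(2N))-O(1)$ products (Theorem 3.4 and Proposition 2.3).
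- Good conditioning permits at most geometric convergence before recovery. At condition number 3, any $k<q_*$ queries leave a worst-case residual of at least $(2n)^{-O(k+1)}$ (Corollary 4.4). An analogous error bound holds for (RLS) over every linear space of rectangular matrices (Theorem 5.1).

To our knowledge, these are the first lower bounds for approximate solution that apply to an arbitrary linear structure. For (RLS) we obtain equality with $q_*$ only at exponentially small tolerances.

### 1.2. Organization.

Section 2 describes the model. Section 3 proves the main theorem and its low-accuracy counterpart. Section 4 treats well-conditioned systems, and section 5 treats (RLS). Section 6 gives examples and limitations, and section 7 concludes.

### 1.3. Notation.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product and the associated Lebesgue measure. A *unit* matrix has Frobenius norm 1. We write $A\succ0$ when $A$ is SPD. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$.

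## 2. Background.

### 2.1. Queries and indistinguishable matrices.

A *structure* is an affine space $\mathcal A=A_0+\mathcal L$ of real matrices, with $N=\dim\mathcal L\ge1$. A *query* is a linear map $\Phi$ on matrices, with any number of outputs. Examples are $A\mapsto Av$, $A\mapsto A^Tu$, an entry, or a block of products.

A *method with $k$ queries* knows $\mathcal A$ and receives $b$ and an independent random seed. It chooses admissible queries $\Phi_1,\dots,\Phi_k$ in turn, seeing each answer $\Phi_t(A)$ before choosing the next query. It then returns a vector $\hat x$. All choices are measurable and otherwise unrestricted.

The *history* $H_t$ consists of $b$, the seed, and the first $t$ answers. Put $\mathcal L_0=\mathcal L$ and

$$\mathcal L_t=\mathcal L\cap\ker\Phi_1\cap\dots\cap\ker\Phi_t.$$

Adapting the terminology of [12], we call the members of $A+\mathcal L_t$ *indistinguishable* from $A$, since they all produce the same history $H_t$. Note that $\mathcal L_t$ is already determined by $H_{t-1}$.

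**DEFINITION 2.1.** *The recovery number $q_*$ is the least number of admissible queries whose common kernel meets $\mathcal L$ only in $0$. It is infinite if no such queries exist.*

Thus $q_*$ queries determine $A$, while $k<q_*$ implies $\mathcal L_k\neq\{0\}$ in every run.

### 2.2. Conditioning on the history.

The following observation is standard in information-based complexity [21].

**LEMMA 2.2.** *Suppose that, given $b$, the matrix $A$ has a density $f$ on $\mathcal A$. Then, given $H_t$, it almost surely has a density proportional to $f$ on $A+\mathcal L_t$.*

*Proof.* We use induction on $t$. Given $H_{t-1}$, the map $\Phi_t$ is fixed. Observing its value is equivalent to observing the component of $A$ in $\mathcal L_{t-1}\cap\mathcal L_t^\perp$. By Fubini's theorem, the remaining component has density proportional to $f$. ∎

The lemma also applies to queries added for the analysis, whether or not they are admissible. Let $D\in\mathcal L_t$ be a unit matrix determined by $H_t$. To *cut along $D$* is to append to $H_t$ the orthogonal projection of $A$ onto $D^\perp$. After the cut, $A$ has density proportional to $f$ on the line $A+\mathbb RD$. Such directions, as well as bases and eigenvectors, are always chosen measurably.

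### 2.3. The recovery number for products.

Suppose that $\mathcal L$ consists of symmetric matrices. For a nonzero subspace $W\subseteq\mathbb R^n$, define

$$\mathcal L_W=\{D\in\mathcal L:\operatorname{range}(D)\subseteq W\},\qquad d=\max_W\frac{\dim\mathcal L_W}{\dim W}. \tag{2.1}$$

We call $d$ the *density* of $\mathcal L$. The next proof uses a maximal-rank argument familiar from the theory of locally linearly dependent operators [1, 5].

**PROPOSITION 2.3.** *If the admissible queries are the products $A\mapsto Av$, then $d\le q_*\le1+(d+1)\ln N$.*

*Proof.* A product imposes at most $\dim W$ conditions on $\mathcal L_W$, which gives the lower bound.

For the upper bound, let $\mathcal L'\ne\{0\}$ be a subspace of $\mathcal L$. Choose $v$ to maximize the dimension of $W=\mathcal L'v$, and choose $D_i\in\mathcal L'$ so that the vectors $D_iv$ form a basis of $W$. Let $\mathcal L''=\{D\in\mathcal L':Dv=0\}$.

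Suppose that $Dy\notin W$ for some $D\in\mathcal L''$ and some $y$. For small $s\ne0$, the vectors $D_i(v+sy)$ and $D(v+sy)=sDy$ would then be independent, contradicting maximality. Hence $\mathcal L''\subseteq\mathcal L_W$, and

$$\dim\mathcal L''\le d\dim W=d\,(\dim\mathcal L'-\dim\mathcal L'').$$

Each product can therefore multiply the remaining dimension by at most $d/(d+1)\le e^{-1/(d+1)}$. ∎

## 3. Bounding the error from below.

In this section $\mathcal A=I+\mathcal L$, where $\mathcal L$ consists of symmetric matrices. A symmetric structure containing some other SPD matrix $A_0$ reduces to this case through $A\mapsto A_0^{-1/2}AA_0^{-1/2}$. Norms and eigenvalues then refer to the transformed system.

### 3.1. Solving and recovering.

For $\tau>n$, define the bounded convex set

$$\mathcal K_\tau=\{A\in\mathcal A:\ A\succ0,\ \operatorname{tr}A<\tau\}.$$

It is open in $\mathcal A$ and contains $I$.

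**THEOREM 3.1.** *Let $A$ be uniform on $\mathcal K_{2n}$, and let $b$ be independent of $A$ and uniform on the unit sphere. For every method with $k$ queries and every $\epsilon>0$,*

$$\mathbb P\big(\mathcal L_k\ne\{0\}\ \text{and}\ \|b-A\hat x\|\le\epsilon\big)\le5\,(n^{3/2}N\epsilon)^{1/2}.$$

The idea is to follow a line of indistinguishable matrices until it reaches a singular matrix. If the residual stays small along the line, then $b$ is nearly orthogonal to a null vector of that matrix. A volume comparison shows that no method can make this event likely.

*Proof.* We work with a general $\tau$ and set $\tau=2n$ at the end.

*Step 1: nearly singular matrices.* For $0<t<1$, the set $tI+(1-t)\mathcal K_\tau$ lies in $\mathcal K_\tau$, and its members have $\lambda_{\min}>t$. Hence

$$\mathbb P(\lambda_{\min}(A)\le t)\le1-(1-t)^N\le Nt. \tag{3.1}$$

Let $u$ be a unit eigenvector for $\lambda_{\min}(A)$, chosen as a function of $A$ alone. A fixed coordinate of a uniform unit vector lies in $[-s,s]$ with probability at most $\sqrt n\,s$. Since $b$ is independent of $A$,

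$$\mathbb P\big(\lambda_{\min}(A)\le t,\ |u^Tb|\le s\big)\le\sqrt n\,Nts. \tag{3.2}$$

*Step 2: a segment of indistinguishable matrices.* When $\mathcal L_k\ne\{0\}$, choose a unit $D\in\mathcal L_k$ with $\operatorname{tr}D\le0$ and cut along it. Call the extended history $H'$. Given $H'$, the vector $\hat x$ is fixed and $A$ is uniform on the segment

$$\mathcal I=(A+\mathbb RD)\cap\mathcal K_\tau.$$

Let $A'$ be the endpoint reached by moving in the direction $D$, and let $A''$ be the other endpoint. The trace does not increase in the direction $D$, so $A'$ is positive semidefinite and singular. Testing with a null vector of $A'$ gives $\lambda_{\min}((1-\theta)A'+\theta A'')\le\theta\tau$ for $0\le\theta\le1$. Consequently,

$$\mathbb P(\lambda_{\min}(A)\le t\mid H')\ge t/\tau\qquad\text{whenever }\mathcal L_k\ne\{0\}. \tag{3.3}$$

*Step 3: comparison.* Put $\rho=\sup_{B\in\mathcal I}\|b-B\hat x\|$. The event

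$$F=\{\mathcal L_k\ne\{0\},\ \rho\le s,\ \|\hat x\|\le R\}$$

is determined by $H'$. If $F$ occurs and $\lambda_{\min}(A)\le t$, then

$$|u^Tb|\le\|b-A\hat x\|+\lambda_{\min}(A)\,|u^T\hat x|\le s+tR.$$

By (3.2) and (3.3),

$$\mathbb P(F)\,t/\tau\le\sqrt n\,Nt\,(s+tR).$$

Divide by $t$, let $t\to0$, and then let $R\to\infty$. This gives

$$\mathbb P(\mathcal L_k\ne\{0\},\ \rho\le s)\le\tau\sqrt n\,Ns. \tag{3.4}$$

*Step 4: the residual at $A$.* Along the segment, the residual has the form $r_0+\theta r_1$ with $0<\theta<1$. The values of $\theta$ for which its norm is at most $\epsilon$ form an interval, of length $\ell\le1$ say. If this interval is nonempty, then $\ell\|r_1\|\le2\epsilon$ and $\rho\le\epsilon+\|r_1\|$. Thus $\ell\rho\le3\epsilon$.

Together with (3.4), this bounds the probability in the theorem by $\tau\sqrt nNs+3\epsilon/s$. For $\tau=2n$, the minimum over $s$ is $(24\,n^{3/2}N\epsilon)^{1/2}$. ∎

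**COROLLARY 3.2.** *Let $0<\delta\le1$ and $\epsilon=\delta^2/(200\,n^{3/2}N)$. Suppose that a method with $k$ queries satisfies*

$$\|b-A\hat x\|\le\epsilon\|b\|$$

*with probability at least $\delta$, for every $b$ and every $A\in\mathcal A$ with eigenvalues in $[1/(2N),2n]$. Then $k\ge q_*$. The same conclusion holds if the guarantee is $\|\hat x-x_*\|\le\epsilon\|x_*\|/(4nN)$.*

*Proof.* Draw $A$ and $b$ as in Theorem 3.1. By (3.1), the eigenvalues lie in the stated interval with probability at least $1/2$. The method therefore succeeds with probability at least $\delta/2$. If $k<q_*$, Theorem 3.1 bounds this probability by $5\delta/\sqrt{200}<\delta/2$.

The second guarantee implies the first, because the condition number is at most $4nN$. ∎

### 3.2. Guaranteed error bounds.

The ellipsoid of [12] depends on a lower bound for the spectrum. The next result shows that no linear information short of recovery can take the place of that bound. It applies to almost every system, including well-conditioned ones.

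**THEOREM 3.3.** *Fix a method with $k$ queries. For almost every SPD matrix $A\in\mathcal A$, unit vector $b$, and seed, either $\mathcal L_k=\{0\}$ or*

$$\sup\{\|B^{-1}b-\hat x\|:\ B\in A+\mathcal L_k,\ B\succ0\}=\infty.$$

*Proof.* In the setting of the proof of Theorem 3.1, let $F$ be the event that $\mathcal L_k\ne\{0\}$ and $\sup_{B\in\mathcal I}\|B^{-1}b\|\le R$. It is determined by $H'$. If $F$ occurs and $\lambda_{\min}(A)\le t$, then $|u^Tb|\le tR$.

Equations (3.2) and (3.3) give $\mathbb P(F)\le\tau\sqrt nNRt$ for all small $t$, so $\mathbb P(F)=0$. Now take the union over integers $R\ge1$ and $\tau>n$. ∎

### 3.3. Low accuracy.

For products, we can replace the small tolerance in Corollary 3.2 by a constant. The recovery number is then replaced by the density (2.1).

**THEOREM 3.4.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that a method with $k$ matrix-vector products satisfies*

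$$\|\hat x-x_*\|\le\tfrac14\|x_*\|$$

*with probability at least $1-\delta_0$, for every $b$ and every SPD matrix $A\in\mathcal A$ of condition number at most $N/\delta_0$. Then $k\ge d/4-1$.*

The proof rests on an exact identity that relates the solution to the number of undetermined parameters.

**LEMMA 3.5.** *Let $\mathcal M$ be a nonzero space of symmetric $p\times p$ matrices of trace zero, and let $\mathcal K=\{B\in I+\mathcal M:B\succ0\}$. Draw $B\in\mathcal K$ with density proportional to $(\det B)^{1/2}$. Given $B$, draw $c\sim\mathcal N(0,B)$, and put $z=B^{-1}c$.*

*Run any method on the system $Bz=c$. Let $H$ be its history and $B+\mathcal M'$ its set of indistinguishable matrices. If $C\in\mathcal K\cap(B+\mathcal M')$ is determined by $H$, then almost surely*

$$\mathbb E\big[z^T(C-B)z\mid H\big]=2\dim\mathcal M'. \tag{3.5}$$

*Proof.* The set $\mathcal K$ is bounded because its members have trace $p$. The determinants cancel in the joint density of $(B,c)$. By Lemma 2.2, the conditional density of $B$ on $\mathcal K\cap(C+\mathcal M')$ is therefore proportional to

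$$g(B)=\exp(-c^TB^{-1}c/2).$$

Let $h=\dim\mathcal M'$. The case $h=0$ is trivial. Otherwise, use polar coordinates $B=C+rD$, where $D\in\mathcal M'$ is a unit matrix and $0<r<R(D)$. Along each ray,

$$z^T(C-B)z\,g=-2r\,\partial_rg.$$

The left side is at least $-(c^TB^{-1}c)\,g\ge-1$, so we may integrate ray by ray. The limit $g(R-)$ exists because $c^TB^{-1}c$ is a nonnegative rational function of $r$. Integration by parts gives

$$\mathbb E\big[z^T(C-B)z\mid H\big]=2h-2\beta,\qquad
\beta=\frac{\int R^h\,g(R-)\,dD}{\int\!\int_0^Rr^{h-1}g\,dr\,dD}\ge0.$$

It remains to show that $\beta=0$ almost surely. The matrix $C+RD$ is singular and positive semidefinite. Hence $r>(1-t)R$ implies $\lambda_{\min}(B)\le t\|C\|\le tp$. Applying Fatou's lemma first in $D$ and then in $H$, we find

$$\mathbb E\beta\le\liminf_{t\to0}\ t^{-1}\,\mathbb P(\lambda_{\min}(B)\le tp).$$

As in (3.1), the subset of $\mathcal K$ on which $\lambda_{\min}\le tp$ has volume $O(t)$. The density of $B$ there is $O(t^{1/2})$. The limit is therefore zero. ∎

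*Proof of Theorem 3.4.* Suppose that $k<d/4-1$, so that $d>4$. Let $W$ attain the maximum in (2.1), and put $w=\dim W$ and $N'=\dim\mathcal L_W=dw$. Regard the members of $\mathcal L_W$ as operators on $W$. We apply Lemma 3.5 with

$$B=(I+X)\oplus(I-X),\qquad X\in\mathcal L_W,\quad\|X\|<1.$$

*Step 1: moments of $z$.* With no queries and $C=I$, equation (3.5) reads $\mathbb E\|z\|^2-\mathbb E\,z^TBz=2N'$. Given $B$, we have $z\sim\mathcal N(0,B^{-1})$. Thus

$$\mathbb E\|z\|^2=2N'+2w\le\tfrac52N'. \tag{3.6}$$

Let $\xi_i$ be the eigenvalues of $X$ on $W$, and define

$$\omega=\prod_i(1-\xi_i^2)^{1/2},\qquad S=\sum_i\frac{\xi_i^2}{1-\xi_i^2}.$$

Then $\omega$ is proportional to the density of $X$, and $\operatorname{tr}B^{-1}=2w+2S$. On a ray $X=rX_0$ with $\|X_0\|=1$, differentiation gives $r\omega'=-S\omega$ and $rS'\le2S+2S^2$. Therefore

$$\big(r^{N'}\omega S^{1/4}\big)'\le r^{N'-1}\omega\,\Big[\big(N'+\tfrac12\big)S^{1/4}-\tfrac12S^{5/4}\Big].$$

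Near $r=1$ we have $\omega=O((1-r)^{1/2})$ and $S=O((1-r)^{-1})$. The right side is thus integrable, and $r^{N'}\omega S^{1/4}$ vanishes at both ends of the ray.

Integrating, we obtain $\mathbb ES^{5/4}\le(2N'+1)\,\mathbb ES^{1/4}$ conditionally on each ray. Jensen's inequality then yields $\mathbb ES^{5/4}\le(2N'+1)^{5/4}$. Since $\mathbb E[\|z\|^4\mid B]\le3(\operatorname{tr}B^{-1})^2$, there is an absolute constant $c_1$ such that

$$\big(\mathbb E\|z\|^{5/2}\big)^{4/5}\le c_1N'. \tag{3.7}$$

*Step 2: running the method.* Write $c=(c_+,c_-)$. Run the method on the systems $(I\pm X)x=c_\pm$ in $\mathbb R^n$, whose solutions lie in $W$. Project the two outputs onto $W$ to form $\hat z$, and finally query $B\hat z$. These queries impose at most $(2k+2)w$ conditions on $X$, so $\dim\mathcal M'\ge N'/2$.

The function $\omega$ decreases along rays, so $\mathbb P(\|X\|>1-t)\le1-(1-t)^{N'}\le N't$. Taking $t=2\delta_0/N$, we see that both matrices $I\pm X$ have condition number at most $N/\delta_0$, except with probability $2\delta_0$. The event

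$$F=\{\|z-\hat z\|>\|z\|/4\}$$

therefore has probability at most $4\delta_0$.

*Step 3: applying the identity.* Let $C$ be the centroid of $\mathcal K\cap(B+\mathcal M')$. The last query ensures that $(C-B)\hat z=0$. Since $\|C-B\|\le2$,

$$z^T(C-B)z=(z-\hat z)^T(C-B)(z-\hat z)\le2\min\{\|z\|^2,\|z-\hat z\|^2\}.$$

Equations (3.5)–(3.7) and Hölder's inequality now give

$$N'\le\tfrac18\,\mathbb E\|z\|^2+2\,\mathbb E\big[\|z\|^2\mathbf 1_F\big]\le\Big(\tfrac5{16}+2c_1(4\delta_0)^{1/5}\Big)N'.$$

This is false for a sufficiently small absolute constant $\delta_0$. ∎

## 4. Well-conditioned systems.

The arguments of section 3 use nearly singular matrices. Here we work in a small ball about a nonsingular matrix, and we do not assume symmetry.

**THEOREM 4.1.** *Let $\mathcal A=A_0+\mathcal L\subseteq\mathbb R^{n\times n}$ with $\|A_0^{-1}\|\le1$, and let $0<\eta\le1/2$ and $0<\delta<1$. Let $A$ be uniform on the Frobenius ball of radius $\eta$ about $A_0$ in $\mathcal A$. Let $b$ be independent of $A$ and uniform on the unit ball of a nonzero subspace with orthogonal projector $\Pi$. Put $\Gamma=12n^6/(\eta\delta)$.*

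*Fix a method with $k$ queries and a tolerance $\epsilon>0$. With probability at least $1-\delta$, either $\|b-A\hat x\|>\epsilon$ or*

$$\|(DA^{-1})^{k+1}\Pi\|\le\Gamma^{k+2}\epsilon\qquad\text{for every unit }D\in\mathcal L_k. \tag{4.1}$$

The proof makes the maximal-rank argument of Proposition 2.3 quantitative and applies it once per query. Two geometric facts are needed.

**LEMMA 4.2.** *Let $X$ be uniform on the ball of radius $\eta$ about $0$ in $\mathbb R^N$. Let $\ell$ be the length of a chord through $X$, whose direction may depend on $X$. Then $\mathbb E(1/\ell)\le N/\eta$.*

*Proof.* Every such chord has length at least $2(\eta^2-\|X\|^2)^{1/2}$. Hence

$$\mathbb E(1/\ell)\le\frac N{2\eta}\int_0^1\frac{r^{N-1}\,dr}{\sqrt{1-r^2}}\le\frac{\pi N}{4\eta}.\qquad∎$$

**LEMMA 4.3.** *Let $Z(s)=P(s)/\chi(s)$ be a real matrix with $n$ rows, where $\chi$ and the entries of $P$ are polynomials of degree at most $n$. Define its speed by*

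$$\nu(s)=\big\|(I+ZZ^T)^{-1/2}\,Z'\,(I+Z^TZ)^{-1/2}\big\|_F.$$

*On any interval where $\chi\ne0$, we have $\int\nu\,ds\le\pi n^2$.*

*Proof.* The rows of

$$Y=(I+ZZ^T)^{-1/2}[\,I,\ Z\,]\quad\text{and}\quad Y_\perp=(I+Z^TZ)^{-1/2}[\,-Z^T,\ I\,]$$

together form an orthonormal basis. Let $\phi(s)$ be the exterior product of the rows of $Y$, which is a unit vector. In the derivative $\phi'$, the components of $Y'$ in the row space of $Y$ contribute zero. The remaining components contribute mutually orthogonal terms. Thus $\|\phi'\|=\|Y'Y_\perp^T\|_F=\nu$.

By Crofton's formula [9, sect. 2], the length of a curve $\phi$ on the unit sphere is $\pi$ times the expected number of zeros of $a^T\phi(s)$, where $a$ is a uniform unit vector. Here $\phi(s)$ is a nonzero multiple of the vector of maximal minors of $[\chi I,\ P]$. These minors have degree at most $n^2$. For almost every $a$, there are therefore at most $n^2$ zeros. ∎

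*Proof of Theorem 4.1.* Throughout, $\|A^{-1}\|\le2$. Put $\gamma=5n^2\epsilon/(\eta\delta)$, and define

$$M_t:\mathcal L_t\to\mathbb R^n,\quad M_tD=Dx_*,\qquad |y|_t=\big(\|M_t^Ty\|^2+\gamma^2\|y\|^2\big)^{1/2}.$$

We identify $M_t$ with its matrix in an orthonormal basis of $\mathcal L_t$.

*Step 1: a small residual makes $M_k$ small.* Let $\mu$ be the maximum of $\|D\hat x\|$ over unit $D\in\mathcal L_k$, with $\mu=0$ if $\mathcal L_k=\{0\}$. When $\mu>0$, cut along a maximizer. Then $A$ is uniform on a chord, and the part of that chord on which $\|b-A\hat x\|\le\epsilon$ has length at most $2\epsilon/\mu$. By Lemma 4.2,

$$\mathbb P\big(\|b-A\hat x\|\le\epsilon,\ \mu>4n^2\epsilon/(\eta\delta)\big)\le\delta/2.$$

A residual of at most $\epsilon$ implies $\|\hat x-x_*\|\le2\epsilon$. Outside an event of probability $\delta/2$, it therefore implies

$$\|M_k\|\le\mu+2\epsilon\le\gamma. \tag{4.2}$$

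*Step 2: the speeds are moderate.* For $1\le t\le k$, choose an orthonormal basis $E_i$ of $\mathcal L_{t-1}$ determined by $H_{t-1}$. Let $\nu_{t,i}$ be the speed at $s=0$ of

$$Z(s):\mathcal L_t\to\mathbb R^n,\qquad Z(s)D=\gamma^{-1}D(A+sE_i)^{-1}b.$$

We set $\nu_{t,i}=0$ if $\mathcal L_t=\{0\}$. By Cramer's rule, Lemma 4.3 applies to $Z$.

Condition on $H_{t-1}$ and cut along $E_i$. Then $A$ is uniform on a chord. The space $\mathcal L_t$ is the same at every point of that chord, because it is determined by $H_{t-1}$. The conditional mean of $\nu_{t,i}$ is thus at most $\pi n^2$ divided by the length of the chord. Lemma 4.2 gives $\mathbb E\nu_{t,i}\le\pi n^2N/\eta$.

For $t=0$ we vary $b$ instead. Let $e_i$ be an orthonormal basis of $\operatorname{range}(\Pi)$, and define $\nu_{0,i}$ using

$$Z(s)D=\gamma^{-1}DA^{-1}(b+se_i),\qquad D\in\mathcal L.$$

Conditioning on $A$ and on the other coordinates of $b$ gives $\mathbb E\nu_{0,i}\le\pi n^3$.

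Let $V_t=\sum_i\nu_{t,i}$. In all cases $\mathbb EV_t\le\pi n^6/\eta$, and so $\mathbb E(2+\sqrt2V_t)\le6n^6/\eta$. Bound the geometric mean of these $k+1$ quantities by their arithmetic mean, and apply Markov's inequality. Outside an event of probability $\delta/2$,

$$\prod_{t=0}^k(2+\sqrt2V_t)\le\Gamma^{k+1}. \tag{4.3}$$

*Step 3: one power per query.* Assume (4.2) and (4.3). Take a unit $D\in\mathcal L_k$, and put $T=DA^{-1}$. Then $D$ belongs to every $\mathcal L_t$, and $\|Dx_*\|\le\gamma$. For $Z=Z(0)=M_t/\gamma$, we have

$$\|(I+Z^TZ)^{1/2}D\|_F\le\sqrt2,\qquad\|(I+ZZ^T)^{1/2}y\|=|y|_t/\gamma.$$

For $t\ge1$ we also have $Z'(0)D=-\gamma^{-1}TE_ix_*$. The definition of speed therefore gives

$$|y^TTE_ix_*|\le\sqrt2\,\nu_{t,i}\,|y|_t\qquad\text{for all }y.$$

The numbers $y^TTE_ix_*$ are the coordinates of $M_{t-1}^TT^Ty$. Moreover, $\gamma\|T^Ty\|\le2|y|_t$. Hence

$$|T^Ty|_{t-1}\le(2+\sqrt2V_t)\,|y|_t.$$

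For $t=0$, the same argument gives $\|\Pi T^Ty\|\le\sqrt2V_0|y|_0$. Chaining these inequalities and using (4.2) and (4.3), we obtain

$$\|\Pi(T^T)^{k+1}y\|\le\Gamma^{k+1}|y|_k\le\sqrt2\,\gamma\,\Gamma^{k+1}\|y\|.$$

Since $\sqrt2\gamma\le\Gamma\epsilon$, this proves (4.1). ∎

For SPD matrices, the powers in (4.1) cannot decay too quickly.

**COROLLARY 4.4.** *In Theorem 4.1, let $A_0=\Pi=I$ and let $\mathcal L$ consist of symmetric matrices, so that $A$ is SPD with condition number at most 3. If $k<q_*$, then with probability at least $1-\delta$,*

$$\|b-A\hat x\|>\Gamma^{-(2k+3)}.$$

*Proof.* Take a unit $D\in\mathcal L_k$. The matrix $DA^{-1}$ is similar to the symmetric matrix $A^{-1/2}DA^{-1/2}$. Its spectral radius is therefore at least $\|D\|/\|A\|\ge2/(3\sqrt n)>1/\Gamma$. Thus (4.1) fails for $\epsilon=\Gamma^{-(2k+3)}$. ∎

CG reaches relative residual $\epsilon$ on these systems with $O(\log(2/\epsilon))$ products. Suppose that products are admissible and $n\ge2$. Then the optimal cost at condition number 3 is $\min\{q_*,\log(1/\epsilon)\}$, up to a factor $O(\log n)$ and an additive constant, for every symmetric structure containing $I$.

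## 5. Regularization.

We now turn to (RLS). Any positive damping parameter can be scaled to 1. The admissible queries are again arbitrary, so they may include the products with $A$ and $A^T$ used by LSQR.

**THEOREM 5.1.** *Let $\mathcal L\subseteq\mathbb R^{m\times n}$ be a nonzero linear space with recovery number $q_*$. Let $A$ be uniform on the Frobenius ball of radius $1/8$ about $0$ in $\mathcal L$. Let $b$ be independent of $A$ and uniform on the unit ball of $\mathbb R^m$. For $0<\delta<1$, put $\Gamma=140(m+n)^6/\delta$. Then every method for (RLS) with $k<q_*$ queries satisfies*

$$\mathbb P\big(\|\hat x-x_*\|\le\Gamma^{-(4k+10)}\big)\le\delta.$$

*Proof.* Put $p=m+n$ and $\epsilon=\Gamma^{-(4k+10)}$, and call a run *successful* if $\|\hat x-x_*\|\le\epsilon$. With $r_*=b-Ax_*$, the problem is equivalent to

$$\widehat A\begin{bmatrix}r_*\\x_*\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad
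\widehat A=I+K(A),\qquad K(A)=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix}. \tag{5.1}$$

*Step 1: approximating $r_*$ without another query.* In a successful run $\|\hat x\|\le1$, and the quantity

$$\psi(A)=\hat x^T\big((A^TA+I)\hat x-A^Tb\big)=\hat x^T(A^TA+I)(\hat x-x_*)$$

has modulus at most $2\epsilon$.

Let $\mu$ be the maximum of $\|D\hat x\|$ over unit $D\in\mathcal L_k$, and cut along a maximizer. On the resulting chord, $\psi$ is a quadratic with leading coefficient $\mu^2$. If $\mu>0$, any point with $|\psi|\le2\epsilon$ lies within $\sqrt{2\epsilon}/\mu$ of one of its two complex roots. Such points occupy a length of at most $6\sqrt\epsilon/\mu$. By Lemma 4.2, outside an event of probability $\delta/2$, success implies

$$\mu\le\mu_0:=96N\sqrt\epsilon/\delta.$$

Let $P$ be the member of $A+\mathcal L_k$ of least Frobenius norm. It is determined by the history, and $\|A-P\|_F\le1/8$. Put $\hat r=b-P\hat x$. In a successful run with $\mu\le\mu_0$, we have $\|\hat r-r_*\|\le(\mu_0+\epsilon)/8$. The residual of $(\hat r,\hat x)$ in (5.1) is then at most $\mu_0$.

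*Step 2: applying Theorem 4.1.* Let $J_1$ and $J_2$ be the two block columns of $I_p$. Apply the theorem to (5.1) with $A_0=I$, $\eta=\sqrt2/8$, $\Pi=J_1J_1^T$, tolerance $\mu_0$, and exceptional probability $\delta/2$. The constant in that theorem is then at most our $\Gamma$.

Choose $D\in\mathcal L_k$ with $\|K(D)\|_F=1$, and put $T=K(D)\widehat A^{-1}$. Outside an event of total probability $\delta$, success implies

$$\|T^{k+1}J_1\|\le\Gamma^{k+2}\mu_0. \tag{5.2}$$

*Step 3: a lower bound on the powers of $T$.* Since $K(A)$ is skew-symmetric, $\|\widehat A^{-1}\|\le1$ and $\|T\|\le1$. The relation $\widehat AJ_2=J_1A+J_2$ gives $TJ_2=J_1D-TJ_1A$. Therefore

$$\|T^{k+2}\|\le\|T^{k+2}J_1\|+\|T^{k+2}J_2\|\le3\|T^{k+1}J_1\|.$$

Next, $\|\widehat A^{-1}-I\|\le1/8$ and $\operatorname{tr}K(D)^2=-1$, so

$$|\operatorname{tr}T^2|\ge1-\tfrac14-\tfrac1{64}>\tfrac12.$$

The spectral radius of $T$ is thus at least $(2p)^{-1/2}\ge1/\Gamma$. Inequality (5.2) would now imply

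$$1\le3\Gamma^{2k+4}\mu_0=\frac{288N}{\delta\,\Gamma},$$

which is impossible because $N\le p^2/4$. Success therefore occurs only on the exceptional event. ∎

## 6. Examples and limitations.

### 6.1. Examples.

In these examples the queries are products, and "solving" refers to the guarantee in Corollary 3.2.

*Sparsity patterns.* Let $\mathcal L$ consist of the symmetric matrices supported on the diagonal and on the edges of a graph. Then $q_*$ is the least $q$ for which no nonzero member of $\mathcal L$ annihilates a generic $n\times q$ matrix. This number is the generic completion rank of the graph [3], and it is the exact cost of solving. The density $d$ is at least half the average degree of any subgraph. The lower bounds are therefore substantial even for graphs with no short cycles, whose patterns contain no sizable dense block.

*Hierarchical matrices.* A nonlinear family inherits the lower bound of every structure that it contains. Let $n=2^jr$, and consider symmetric hierarchically off-diagonal low-rank matrices of rank $r$. Restrict each lower off-diagonal block to its first $r$ columns. This gives a linear space with $rn/2$ parameters on each of $j$ levels, so solving requires at least $(r/2)\log_2(n/r)$ products. Peeling recovers the whole matrix with $O(r\log(n/r))$ products [16, 11]. In terms of products, it is thus an optimal solver up to a constant factor.

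### 6.2. The role of the hypotheses.

*Definiteness or damping is needed.* Systems with $A=\left[\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right]$ and an arbitrary square block $B$ can be solved with one product. Recovery takes $n/2$ products.

*Linearity is needed.* CG solves any system with two distinct eigenvalues in two steps. Inequality constraints can also help. Jambulapati et al. [14] spectrally approximate a nonnegative combination of known positive semidefinite matrices with polylogarithmically many products, which yields a good preconditioner.

*The parameters in Corollary 3.2 must depend on the dimension.* Fix $m\ge3$ and $j\ge m^2$. Give the homogeneous polynomials on $\mathbb C^m$ of each degree a unitarily invariant inner product. For $\theta$ of degree $j$, let $B_\theta v=\partial_v\theta$. Let $\mathcal L$ consist of the real forms of the matrices

$$X=\begin{bmatrix}0&B_\theta^*\\B_\theta&0\end{bmatrix}.$$

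Any $m-2$ directional derivatives annihilate a space of complex dimension at least $j+1$. The accompanying products with $B_\theta^*$ impose fewer than $m^2$ further complex conditions. Hence $q_*\ge m-1$.

The unitary group acts irreducibly on the polynomials of degree $j$. By Schur's lemma, $\theta\mapsto X$ is a multiple of an isometry. By the same lemma, for a uniform unit vector $v$ the projector onto $\ker\partial_v$ has mean $\frac{m-1}{m+j-1}I$. If $I+X\succ0$, then $\|X\|_F^2\le4m$. One random product therefore determines $X$ with mean square error at most $4m^2/j$. For any fixed condition number, tolerance, and failure probability, one product suffices to solve the system when $j$ is large.

## 7. Conclusions.

For SPD systems of polynomial condition number and inverse-polynomial tolerance, linear structure lowers the number of queries needed to solve exactly as far as it lowers the number needed to recover the matrix. This holds for every symmetric structure containing the identity and every class of linear queries, even with adaptivity and randomization. Before recovery, such information almost never replaces the spectral lower bound required in [12].

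Two questions remain open. We do not know whether solving and recovering have comparable cost for (RLS) at polynomial conditioning and inverse-polynomial tolerance. We also have not determined the optimal dependence on the condition number, for a general structure, between the constant and polynomial regimes treated here.
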